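# A short proof that the bounds of Delsarte and Schrijver agree on symmetric association schemes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let G be a graph whose edge set is a union of classes of a symmetric association scheme. Schrijver proved that his bound θ′(G) then equals Delsarte's linear programming bound. The theorem is known to follow once one shows that averaging a matrix over the classes preserves positive semi-definiteness. We show this in one line, by applying the same averaging to a single eigenvector. The resulting proof uses no duality, no orthogonality relations, no idempotents and no polynomials in a matrix. With linear programming duality added, we also obtain Schrijver's formulas for θ(G) and $\theta(G)\theta(\overline G)$ for these graphs.

KEY WORDS & PHRASES: *association scheme, Delsarte's bound, Lovász number, positive semi-definite matrix, averaging.*

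## 1. INTRODUCTION

This note simplifies the proof of the main result of Schrijver [7], which identifies two upper bounds for the independence number of a graph derived from a symmetric association scheme. The identification was found independently by McEliece, Rodemich & Rumsey [6]. We begin with the definitions. All matrices are real, positive semi-definite matrices are understood to be symmetric, and $J$ is the all-one matrix.

*Association schemes and Delsarte's bound* (Delsarte [3]). Let $X$ be a set of $m\ge1$ points. Let $R_0,\dots,R_n$ be nonempty symmetric relations partitioning $X\times X$, with $R_0$ the diagonal, and let $D_k$ be the 0,1-matrix of $R_k$. The classes $R_k$ form a *symmetric association scheme* if there are numbers $p_{ij}^k$ with

$$D_iD_j=\sum_k p_{ij}^kD_k\qquad(i,j=0,\dots,n).\tag{1}$$

Write $\mathcal A$ for the space of matrices that are constant on each class. Its members are symmetric, and (1) says that $\mathcal A$ is closed under multiplication. Each row of $D_k$ contains $v_k=p_{kk}^0$ ones, so $|R_k|=mv_k$.

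Since $D_iD_j$ is symmetric, it equals $D_jD_i$. Hence $\mathbb R^X$ is the orthogonal sum of the maximal common eigenspaces $V_0,V_1,\dots$ of the matrices $D_k$. (There are $n+1$ of them, but we shall not need this.) We take $V_0$ to be the one containing the all-one vector. Let $P_k^u$ be the eigenvalue of $D_k$ on $V_u$. As in [7], put $\mu_u=\dim V_u$ and $Q_k^u=\mu_uP_k^u/v_k$.

For $0\in M\subset\{0,\dots,n\}$, *Delsarte's linear programming bound* for $M$-cliques is

$$\max\Big\{\sum_k a_k\ \Big|\ a_0=1;\ a_k=0\text{ for }k\notin M;\ a_k\ge0\text{ for all }k;\ \sum_k a_kQ_k^u\ge0\text{ for all }u\Big\}.\tag{2}$$

*The bounds of Lovász and Schrijver* (Lovász [5], Schrijver [7]). For a graph $G$ on $X$,

$$\theta(G)=\max\{\operatorname{Tr}(JB)\mid B\text{ positive semi-definite};\ \operatorname{Tr}B=1;\ B_{xy}=0\text{ if }x,y\text{ are adjacent}\}.\tag{3}$$

The number $\theta'(G)$ is the same maximum, taken over those $B$ that also have nonnegative entries. Both maxima are over compact sets containing $I/m$, so they exist and are at least 1.

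The theorem to be proved says that $\theta'(G)$ equals (2) when the edge set of $G$ is $\bigcup_{k\notin M}R_k$. The proof in [7] passes to the dual programs and uses the orthogonality relations between $P$ and $Q$. The shortest later proofs known to me project $B$ orthogonally onto $\mathcal A$. Their work lies in showing that the projection is again positive semi-definite.

- Gijswijt [4, §6.1] expands the projection in the basis of primitive idempotents of the scheme.
- Bachoc, Gijswijt, Schrijver & Vallentin [1, Theorem 2.4 and Corollary 2.5] treat any matrix \*-algebra. They use the minimal idempotents of the algebra generated by the projection.
- Szegedy [8, Lemma 4.6], in another context, evaluates at the projection a polynomial vanishing at its positive eigenvalues. He then expands a trace over the spectrum.

Each of these first uses the spectral decomposition to construct suitable test matrices inside the algebra. We keep the projection and remove that construction. If $f$ is an eigenvector of the projected matrix, the projection of $ff^T$ is already a suitable test matrix, and it lies in $\mathcal A$ by definition. The earlier proofs are themselves short, and this step is the whole of the saving.

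## 2. A COMPARISON OF THE BOUNDS BY AVERAGING

Throughout, $R_0,\dots,R_n$ is a symmetric association scheme on $X$, we have $0\in M\subset\{0,\dots,n\}$, and $G$ is the graph on $X$ with edge set $\bigcup_{k\notin M}R_k$.

For an $X\times X$-matrix $B$, let $\widehat B\in\mathcal A$ arise by replacing each entry of $B$ by the mean of the entries in its class. This is the projection mentioned above. Since $B$ and $\widehat B$ have the same sum over each class,

$$\operatorname{Tr}(AB)=\operatorname{Tr}(A\widehat B)\qquad\text{for all }A\in\mathcal A.\tag{4}$$

**LEMMA.** *If $B$ is positive semi-definite, then so is $\widehat B$.*

PROOF. Let $\widehat Bf=\lambda f$ with $f\ne0$, and put $F=\widehat{ff^T}$. By (4), $\operatorname{Tr}(AF)=f^TAf$ for all $A\in\mathcal A$. Taking $A=I$ shows that $F\neq0$. Applying (4) with $A=F^2$, and then the last identity with $A=\widehat BF$ and with $A=F$, gives

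$$0\le\operatorname{Tr}(FBF)=\operatorname{Tr}(\widehat BF\cdot F)=f^T\widehat BFf=\lambda\,f^TFf=\lambda\operatorname{Tr}(F^2).\tag{5}$$

As $F$ is symmetric and nonzero, $\operatorname{Tr}(F^2)>0$. So $\lambda\ge0$. □

**THEOREM 1** ([7, Theorem 3]). *The number $\theta'(G)$ equals Delsarte's bound* (2).

PROOF. Averaging preserves the trace, the sum of the entries, nonnegativity of the entries, and vanishing on a class. By the lemma it also preserves positive semi-definiteness. So the maximum defining $\theta'(G)$ may be restricted to $B\in\mathcal A$. Write such a matrix as

$$B=\sum_k\frac{a_k}{mv_k}D_k,\tag{6}$$

so that $a_k$ is the sum of its entries over $R_k$. Then $\operatorname{Tr}B=a_0$ and $\operatorname{Tr}(JB)=\sum_ka_k$. The entries of $B$ on $R_k$ are zero, or nonnegative, exactly when $a_k$ is. The eigenvalue of $B$ on $V_u$ is $(m\mu_u)^{-1}\sum_ka_kQ_k^u$. Hence the restricted maximum is (2). □

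This completes the proof of the main theorem. The two companion results of [7] follow from the same lemma and the duality theorem of linear programming. That theorem says that if $\{x\mid Nx\le d\}$ is nonempty and $c^Tx$ is bounded above on it, then

$$\max\{c^Tx\mid Nx\le d\}=\min\{d^Ty\mid y\ge0;\ N^Ty=c\}.\tag{7}$$

The same holds with $x\ge0$ added on the left and $N^Ty\ge c$ in place of $N^Ty=c$ on the right.

**THEOREM 2** ([7, Theorem 4]). *The number $\theta(G)$ equals the maximum* (2) *with the conditions $a_k\geq0$ omitted. Moreover,*

$$\theta(G)=\min\Big\{\sum_ub_u\ \Big|\ b_0=1;\ b_u\ge0\text{ for all }u;\ \sum_ub_uP_k^u=0\text{ for }k\in M\setminus\{0\}\Big\}.\tag{8}$$

*Replacing "$=0$" by "$\le0$" in* (8) *gives $\theta'(G)$.*

PROOF. For the first assertion, omit nonnegativity of the entries from the proof of Theorem 1. Thus $\theta(G)$ is the maximum of $1+\sum_ka_k$ subject to $-\sum_ka_kP_k^u/v_k\le1$ for all $u$, where $k$ now runs through $M\setminus\{0\}$.

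By (7), this equals the minimum of $1+\sum_uy_u$ over all $y\ge0$ satisfying $v_k+\sum_uy_uP_k^u=0$ for these $k$. Put $b_0=1+y_0$ and $b_u=y_u$ for $u\ne0$. Since $P_k^0=v_k$, we obtain (8) with $b_0\ge1$ in place of $b_0=1$. Dividing by $b_0$ shows that the two minima agree. For $\theta'(G)$, use Theorem 1 and the second form of (7) in the same way. □

**THEOREM 3** ([7, Theorem 5]). *If $\overline G$ is the complement of $G$, then $\theta(G)\,\theta(\overline G)=|X|$.*

PROOF. In (3) for $\overline G$, the matrix $B$ must vanish on $R_k$ for $k\in M\setminus\{0\}$. By the lemma it suffices to require $\operatorname{Tr}(D_kB)=0$ for these $k$, since $\widehat B$ then satisfies the original conditions and has the same value.

For positive semi-definite $B$, let $b_u$ be the sum of $f^TBf$ over an orthonormal basis of $V_u$. Then $b\ge0$. Every $b\ge0$ occurs: take $B=\sum_ub_uf_uf_u^T$ with unit vectors $f_u\in V_u$. The matrix $J=\sum_kD_k$ acts as $m$ on $V_0$, and as 0 on the other spaces $V_u$, which are orthogonal to the all-one vector. Hence

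$$\operatorname{Tr}(D_kB)=\sum_ub_uP_k^u,\qquad\operatorname{Tr}B=\sum_ub_u,\qquad\operatorname{Tr}(JB)=mb_0.\tag{9}$$

So $\theta(\overline G)$ is the maximum of $mb_0/\sum_ub_u$ over all nonzero $b\ge0$ with $\sum_ub_uP_k^u=0$ for $k\in M\setminus\{0\}$. This maximum is positive, so we may scale to $b_0=1$. By (8) it equals $m/\theta(G)$. □

We end with the origin of the ingredients. The statement of the lemma and its use in Theorem 1 are known [1, 4], and the substitution (6) is Schrijver's. Closest to (5) is Szegedy's argument, which also pairs the projection with the square of a member of the algebra. Behind (5) lies the familiar rule $\widehat{AB}=A\widehat B$, for $A\in\mathcal A$, of conditional expectations (Umegaki [9]).

What this note contributes is the choice $F=\widehat{ff^T}$. When $f$ lies in $V_u$, this matrix is in fact a multiple of a primitive idempotent, but the proof never has to establish that. I have not met this proof of the lemma elsewhere, although I have not seen the text of [6], and so short an argument may have been noticed before.

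Theorems 2 and 3 are included for completeness. The passage between $G$ and $\overline G$ in Theorem 3 adapts the one in [7]. Unlike the proofs in [7] and in de Carli Silva, Coutinho, Godsil & Roberson [2], it does not invoke Lovász's inequality $\theta(G)\theta(\overline G)\ge|X|$.

## REFERENCES

[1] C. Bachoc, D.C. Gijswijt, A. Schrijver and F. Vallentin, "Invariant semidefinite programs", in *Handbook on Semidefinite, Conic and Polynomial Optimization*, New York: Springer, 2012, pp. 219-269. Numbering as in arXiv:1007.2905.

[2] M.K. de Carli Silva, G. Coutinho, C. Godsil and D.E. Roberson, "Algebras, graphs and thetas", arXiv:1910.06260, 2019.

[3] P. Delsarte, *An algebraic approach to the association schemes of coding theory*, Philips Res. Reports Suppl. 10, 1973.

[4] D. Gijswijt, *Matrix algebras and semidefinite programming techniques for codes*, Ph.D. thesis, University of Amsterdam, 2005; arXiv:1007.0906.

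[5] L. Lovász, "On the Shannon capacity of a graph", *IEEE Trans. Inform. Theory*, vol. IT-25, pp. 1-7, 1979.

[6] R.J. McEliece, E.R. Rodemich and H.C. Rumsey, Jr., "The Lovász bound and some generalizations", *J. Combinatorics, Information and System Sciences*, vol. 3, pp. 134-152, 1978.

[7] A. Schrijver, "A comparison of the Delsarte and Lovász bounds", *IEEE Trans. Inform. Theory*, vol. IT-25, pp. 425-429, 1979. Numbering as in Mathematical Centre report ZW 118/78.

[8] B. Szegedy, "Edge coloring models and reflection positivity", *J. Amer. Math. Soc.*, vol. 20, pp. 969-988, 2007. Numbering as in arXiv:math/0505035.

[9] H. Umegaki, "Conditional expectation in an operator algebra", *Tôhoku Math. J.*, vol. 6, pp. 177-181, 1954.
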